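\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\SSS}{\mathbb S}
\newcommand{\B}{\mathbb B}
\newcommand{\bX}{\mathbf X}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\dint}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\allowdisplaybreaks

\begin{document}

\title[Uniform tails in the arithmetic-geometric mean inequality]{Uniform tail asymptotics and a phase transition in the arithmetic-geometric mean inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

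\keywords{arithmetic-geometric mean inequality; surface measure; Berry--Esseen bound; sharp large deviations; phase transition}
\subjclass[2010]{Primary: 52A23, 60F05, 60F10. Secondary: 46B06}

\begin{abstract}
Kabluchko, Prochno and Vysotsky proved a central limit theorem and a large deviations principle for the ratio of the geometric and the $p$-generalized mean of a random point in high dimension. For $p\geq1$ they found the same answers for the uniform distribution on the $\ell_p$-ball and for the cone and surface measures on its boundary. For every fixed $p\in(0,\infty)$ and each of these distributions, we give an asymptotic equivalent of both tails of the ratio, with a relative error that tends to zero uniformly over all thresholds in $(0,1)$. This includes the surface measure with $p<1$, which had been left open. In that case the rate function is strictly smaller than that of the cone measure below an explicit critical threshold. The central limit theorem persists for all $p$: under the surface measure, the normalized logarithm of the ratio approaches the Gaussian law at the exact rate $n^{-1/2}$ if $p>1/2$, and $n^{-1/2}\log n$ if $p\leq1/2$.
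\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}

For $p>0$ and $x\in\R^n$, the inequality between the geometric and the $p$-generalized mean reads
\[
\Big(\prod_{i=1}^n|x_i|\Big)^{1/n}\leq\Big(\frac1n\sum_{i=1}^n|x_i|^p\Big)^{1/p}.
\]
To ask how much is lost at a typical point, one has to choose a distribution. Put $\|x\|_p=(\sum_i|x_i|^p)^{1/p}$, $\B_p^n=\{\|x\|_p\leq1\}$ and $\SSS_p^{n-1}=\{\|x\|_p=1\}$. Throughout, $\bX_n=(X_1,\dots,X_n)$ has one of three distributions: the uniform distribution on $\B_p^n$; its image $\mu_p$ under $x\mapsto x/\|x\|_p$, called the cone measure; or the normalized $(n-1)$-dimensional Hausdorff measure $\sigma_p$ on $\SSS_p^{n-1}$, called the surface measure. We study
\[
\cR_n:=\frac{\big(\prod_{i=1}^n|X_i|\big)^{1/n}}{\big(\frac1n\sum_{i=1}^n|X_i|^p\big)^{1/p}}.
\]

Gluskin and Milman \cite{GM} showed that on the Euclidean sphere $\cR_n$ stays above a constant outside a set of exponentially small measure, and Aldaz \cite{Aldaz} found the value at which it concentrates for $p=1,2$. For $p\geq1$ and all three distributions, Kabluchko, Prochno and Vysotsky \cite{KPV} proved that $\cR_n$ has Gaussian fluctuations around $e^{m_p}$, where
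\[
m_p:=\frac{\psi(1/p)+\log p}{p},\qquad\psi:=\Gamma'/\Gamma,
\]
and that it satisfies a large deviations principle (LDP) with an explicit rate function $\cJ_p$. Th\"ale \cite{Th} added a Berry--Esseen type bound and moderate deviations. Kaufmann and Th\"ale \cite{KT} treated sharp large deviations for $p\geq1$ and a fixed threshold different from $e^{m_p}$. These two papers concern vectors whose direction has the distribution $\mu_p$, and $\sigma_p\ne\mu_p$ unless $p\in\{1,2\}$.

In \cite{KPV} the surface measure is handled by comparison with the cone measure, using results of Naor and Romik \cite{NR}. In the tails this comparison loses a power of $n$. For $p<1$ it is not available, since $\mathrm d\sigma_p/\mathrm d\mu_p$ is unbounded. It is noted in \cite{KPV} that the theorems there extend to $p<1$ for the first two distributions, while the surface measure is left open. The present note treats all $p\in(0,\infty)$, all three distributions and all thresholds.

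We begin with the central limit theorem. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let
\[
\Delta_n:=\sup_{x\in\R}\bigg|\Pro\bigg[\frac{p\sqrt n\,(\log\cR_n-m_p)}{\sqrt{\psi'(1/p)-p}}\leq x\bigg]-\Phi(x)\bigg|.
\]

\begin{thm}\label{thm:clt}
Let $p\in(0,\infty)$ be fixed and let $n\to\infty$.

\noindent{\rm(i)} If $\bX_n$ is uniform on $\B_p^n$, or has distribution $\mu_p$, or has distribution $\sigma_p$ with $p>1/2$, then $\sqrt n\,\Delta_n$ stays bounded away from $0$ and $\infty$.

\noindent{\rm(ii)} If $\bX_n$ has distribution $\sigma_p$ with $p\leq1/2$, then
\[
\Delta_n\sim\frac{d_p}{\sqrt{2\pi(\psi'(1/p)-p)}}\cdot\frac{\log n}{\sqrt n},\qquad
d_p:=\begin{cases}p(1-p)&:\ p<1/2,\\ 1/8&:\ p=1/2.\end{cases}
\]
\end{thm}

In particular, by the delta method, \cite[Theorem 1.1]{KPV} holds for every $p>0$.

Our main result describes the tails
\[
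\Pi_n(\theta):=\begin{cases}\Pro[\cR_n\leq\theta]&:\ 0<\theta\leq e^{m_p},\\ \Pro[\cR_n\geq\theta]&:\ e^{m_p}<\theta<1.\end{cases}
\]
Define
\[
Z(x):=\Gamma(x)e^xx^{-x},\qquad H(x):=(\log Z)'(x)=\psi(x)-\log x,\qquad M(x):=e^{x^2/2}(1-\Phi(x)).
\]
The function $H$ increases from $-\infty$ to $0$ on $(0,\infty)$. We parametrize $\theta\in(0,1)$ by
\begin{equation}\label{eq:a}
a:=H^{-1}(p\log\theta)\in(0,\infty),\qquad\text{and we put}\quad b:=1/p.
\end{equation}
Thus $\theta=e^{m_p}$ corresponds to $a=b$, and the rate function of \cite{KPV} is
\[
\cJ_p(\theta)=(a-b)H(a)+\log Z(b)-\log Z(a).
\]
The choice of distribution enters through the number
\[
\kappa:=\begin{cases}0&:\ \bX_n\text{ is uniform on }\B_p^n\text{ or has distribution }\mu_p,\\ 1/p-1&:\ \bX_n\text{ has distribution }\sigma_p.\end{cases}
\]
For $a>\kappa_+:=\max\{\kappa,0\}$, let $g_1,g_2,\dots$ be independent gamma variables with shape $a$ and mean $1$, and set
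\begin{equation}\label{eq:AB}
A_n(a):=\E\Big(\sum_{i=1}^ng_i^{-2\kappa}\Big)^{1/2},\qquad B_n(a):=\frac{A_n(a)}{A_1(na)},\qquad\text{where }A_1(a)=\frac{a^\kappa\,\Gamma(a-\kappa)}{\Gamma(a)}.
\end{equation}
If $\kappa=0$, then $B_n\equiv\sqrt n$. The asymptotics of $B_n$ in the other cases are listed in Remark \ref{rmk:explicit}.

\begin{thm}\label{thm:main}
Let $p\in(0,\infty)$. The following estimates hold for $n\geq n_0(p)$, with implied constants that depend only on $p$.

\noindent{\rm(i)} Suppose that $\bX_n$ is uniform on $\B_p^n$, or has distribution $\mu_p$, or has distribution $\sigma_p$ with $p\geq1$. Then, for all $\theta\in(0,1)$,
\begin{equation}\label{eq:main}
\Pi_n(\theta)=\frac{B_n(a)}{B_n(b)}\,\frac{Z(nb)}{Z(na)}\,M\Big(|a-b|\sqrt{nH'(a)}\Big)\,e^{-n\cJ_p(\theta)}\,\big(1+O(n^{-1/2})\big).
\end{equation}

\noindent{\rm(ii)} Suppose that $\bX_n$ has distribution $\sigma_p$ with $p<1$. For $\theta\in(0,1)$ put
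\[
\theta_*:=e^{H(\kappa)/p}\in(0,e^{m_p}),\qquad x_n:=\frac{p\sqrt n\,\log(\theta_*/\theta)}{\sqrt{H'(\kappa)}},\qquad x_n^-:=\max\{-x_n,0\}.
\]
If $x_n\leq-n^{1/8}$, then \eqref{eq:main} holds with the relative error $O(n^{-1/2}\log n+|x_n|^{-1})$. If $x_n>-n^{1/8}$, then
\begin{equation}\label{eq:cond}
\Pi_n(\theta)=\frac{\kappa^\kappa\sqrt{1-p}}{\Gamma(\kappa)}\,\frac{n\,\Phi(x_n)}{B_n(b)}\,\bigg(\frac{\theta^p}{e\,(1-p)^{1/p}}\bigg)^{n}\bigg(1+O\Big(\frac{(1+x_n^-)^3\log n}{\sqrt n}\Big)\bigg).
\end{equation}
In particular, the relative error is $O(n^{-1/8}\log n)$ for all $\theta\in(0,1)$.
\end{thm}

The threshold may depend on $n$ in any way. The theorem therefore covers the Gaussian, moderate and large deviation zones at once, as well as thresholds that tend to $0$ or $1$ arbitrarily fast. Taking logarithms, we find that the LDP of \cite{KPV} does \emph{not} extend unchanged to the surface measure with $p<1$.

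\begin{thm}\label{thm:ldp}
Let $p\in(0,1)$ and let $\bX_n$ have distribution $\sigma_p$. Then $\cR_n$ satisfies an LDP with speed $n$ and good rate function
\[
\cI_p(\theta):=\begin{cases}-p\log\theta+1+\frac1p\log(1-p)&:\ 0<\theta\leq\theta_*,\\ \cJ_p(\theta)&:\ \theta_*<\theta<1,\\ +\infty&:\ \text{otherwise.}\end{cases}
\]
Moreover, $\cI_p<\cJ_p$ on $(0,\theta_*)$.
\end{thm}

\begin{rmk}\label{rmk:explicit}
(a) Put $q(a):=a^a/\Gamma(a+1)$. Lemma \ref{lem:asymp} shows that, for fixed $a>\kappa_+$,
\begin{equation}\label{eq:Basymp}
B_n(a)\sim A_n(a)\sim\begin{cases}
\big(n\,a^{2\kappa}\,\Gamma(a-2\kappa)/\Gamma(a)\big)^{1/2}&:\ a>2\kappa,\\[1mm]
\big(q(a)\,n\log n\big)^{1/2}&:\ a=2\kappa,\\[1mm]
\pi^{-1/2}\,\Gamma(1-\frac\kappa a)\,\big(q(a)\,\Gamma(1-\frac a{2\kappa})\,n\big)^{\kappa/a}&:\ \kappa<a<2\kappa.
\end{cases}
\end{equation}
For $\kappa\leq0$ only the first line occurs, and it remains valid for varying $a$ as long as $na\to\infty$.

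\noindent(b) For fixed $\theta\ne e^{m_p}$ with $a>\kappa_+$, formula \eqref{eq:main} becomes
\[
\Pi_n(\theta)\sim\frac{B_n(a)}{B_n(b)}\cdot\frac{\sqrt{a/b}}{|a-b|\sqrt{2\pi nH'(a)}}\;e^{-n\cJ_p(\theta)}.
\]
For $p\geq1$, the quotient of the tails under $\sigma_p$ and under $\mu_p$ thus converges to an explicit function of $\theta$. For $\sigma_p$ with $1/2<p<1$, the factor in front of $e^{-n\cI_p(\theta)}$ has the order $n^{-1/2}$, $(n/\log n)^{-1/2}$, $n^{\kappa/a-1}$ or $n^{1/2}$, according as $a>2\kappa$ (with $a\neq b$), $a=2\kappa$, $\kappa<a<2\kappa$ or $a\leq\kappa$.

\noindent(c) For $\sigma_{1/2}$ we have $\theta_*=e^{2\psi(1)}\approx0.315$, and for fixed $\theta<\theta_*$,
\[
\Pro[\cR_n\leq\theta]\sim\frac12\sqrt{\frac n{\log n}}\,\bigg(\frac{4\sqrt\theta}{e}\bigg)^n.
\]
At $\theta=\theta_*$ the right-hand side has to be halved.
\end{rmk}

\begin{rmk}
For $\kappa=0$, the variable $\cR_n^p$ is the ratio of the geometric to the arithmetic mean of a gamma sample, a classical test statistic studied by Glaser \cite{Glaser}. Tail approximations for statistics whose moments are quotients of gamma functions, and the uniformity of such approximations, belong to saddlepoint theory; see Jensen \cite{Jensen91,Jensen95}. Our treatment of $\kappa=0$ follows these standard lines, and the contribution of this note is the case $\kappa\ne0$. For $\kappa=0$, $p\geq1$ and fixed $\theta$, the order $n^{-1/2}e^{-n\cJ_p(\theta)}$ is in \cite{KT}. (The constant in the arXiv version of \cite{KT} is expressed through curvatures and appears to carry an additional Hessian determinant. We do not use it.)

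The change of measure in Section \ref{sec:ldp} is that of Bahadur and Ranga Rao \cite{BR}. For $a=1/p$ and $p>1$, the integral \eqref{eq:Aint} and the first line of \eqref{eq:Basymp} amount to formulas for the surface area of $\B_p^n$ given by Kabluchko, Marynych and Prochno \cite[Examples 2.6 and 2.15]{KMP}.
\end{rmk}

Two observations drive the proofs. First, $A_n$ is controlled in a complex disc around $a$ whose radius shrinks at most logarithmically in $n$, which handles small frequencies. Second, deleting $m$ coordinates from the density $\mathrm d\sigma_p/\mathrm d\mu_p$ changes the probability of every permutation invariant event by a factor $1+O(m/n)$, and the deleted coordinates damp the large frequencies. The phase transition comes from the singularity of $A_n$ at $a=\kappa$.

\section{Preliminaries}

This section reduces the problem to weighted Dirichlet distributions and collects the estimates on their Laplace transforms.

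\subsection{Notation}
The letters $c,C$ stand for positive constants that may change from line to line. These constants, and those implied by $O(\cdot)$ and $\asymp$, depend only on $p$ unless a further parameter is declared fixed. We always take $n$ large in terms of $p$. By \cite[8.361.8]{GR}, for $\Re z>0$,
\begin{equation}\label{eq:H}
H(z)=-\int_0^\infty e^{-zx}h(x)\dint x,\qquad h(x):=\frac1{1-e^{-x}}-\frac1x\in\Big(\frac12,1\Big).
\end{equation}
Hence $|H(z)|\leq1/\Re z$, the function $H'$ decreases on $(0,\infty)$, and the quantities
\begin{equation}\label{eq:ts}
t_a:=-nH(a),\quad s_a:=\sqrt{nH'(a)}\qquad\text{satisfy}\qquad\sqrt{n/2}\leq a\,s_a\leq\sqrt n.
\end{equation}
From $M(w)=\int_0^\infty e^{-wx}\varphi(x)\dint x$ we get
\begin{equation}\label{eq:M}
M(w)\asymp\frac1{1+w},\qquad|(\log M)'(w)|\leq1\qquad(w\geq0).
\end{equation}

\subsection{The $\ell_p^n$-balls}
On the simplex $\{y\in(0,1)^n:\sum_iy_i=1\}$ define
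\[
\nu(\mathrm dy):=\frac{\mathrm dy_1\cdots\mathrm dy_{n-1}}{y_1\cdots y_n},\qquad T=T_n(y):=-\sum_{i=1}^n\log(ny_i),\qquad W:=\Big(\sum_{i=1}^n(ny_i)^{-2\kappa}\Big)^{1/2}.
\]
By Dirichlet's integral,
\[
Z_n(z):=\int e^{-zT}\dint\nu=\frac{n^{nz}\,\Gamma(z)^n}{\Gamma(nz)}=\frac{Z(z)^n}{Z(nz)}\qquad(\Re z>0).
\]
The measure $\Pro_a:=e^{-aT}\nu/Z_n(a)$, with expectation $\E_a$, is the symmetric Dirichlet distribution with parameter $a>0$. It is the law of $y=(g_i/(n\bar g))_{i\leq n}$, where $\bar g=\frac1n\sum_{i\le n}g_i$. This vector is independent of $\bar g$, which is a gamma variable with shape $na$ and mean $1$. We use two consequences. First, by homogeneity,
\begin{equation}\label{eq:EW}
\E_a\Big(\sum_{i=1}^N(ny_i)^{-2\kappa}\Big)^{1/2}=\frac{A_N(a)}{A_1(na)}\qquad(1\leq N\leq n,\ a>\kappa_+).
\end{equation}
Second, let $n=N+m$, and let $\hat y$ be the vector of the last $m$ coordinates of $y$ divided by their sum. Under $\Pro_a$, the vector $\hat y$ is Dirichlet with parameter $a$ and independent of $(y_1,\dots,y_N)$, and
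\begin{equation}\label{eq:block}
T=T_m(\hat y)+\text{a function of }(y_1,\dots,y_N).
\end{equation}
By \eqref{eq:EW}, $\Q_a:=W\,\Pro_a/B_n(a)$ is a probability measure for $a>\kappa_+$.

\begin{lemma}\label{lem:repr}
For every $p>0$ and each of the three distributions, the vector $y$ with coordinates $y_i=|X_i|^p/\|\bX_n\|_p^p$ has the law $\Q_b$, and $T=-np\log\cR_n$.
\end{lemma}

This combines the representation of \cite{RR,SZ} with \cite[Lemma 2]{NR}. We recall the proof to show that convexity plays no role.

\begin{proof}
The formula for $T$ is immediate. If $\bX_n$ is uniform on $\B_p^n$, the variables $u_i=|X_i|^p$ have a density proportional to $\prod_iu_i^{b-1}$ on $\{\sum_iu_i\leq1\}$. So $y$ has the law $\Pro_b$, and the same is then true under $\mu_p$. Off the coordinate hyperplanes, which are null sets for both $\mu_p$ and $\sigma_p$, the sphere is a smooth hypersurface. Its unit outer normal $\mathbf n(x)$ satisfies $\langle x,\mathbf n(x)\rangle=(\sum_i|x_i|^{2p-2})^{-1/2}$. The cone over a surface element $\mathrm dS$ has volume $\langle x,\mathbf n(x)\rangle\dint S/n$. Hence $\mathrm d\sigma_p/\mathrm d\mu_p$ is proportional to $(\sum_i|x_i|^{2p-2})^{1/2}$, that is, to $W$ with $\kappa=b-1$. This function is integrable because $b>\kappa_+$.
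\end{proof}

Given $a>0$, we write $Y:=(T-t_a)/s_a$ and $\chi(v):=\E_ae^{ivY}$.

\begin{lemma}\label{lem:cf}
Let $n\geq6$ and $a>0$. Then
\begin{equation}\label{eq:decay}
|\E_ae^{iuT}|=\frac{|Z_n(a-iu)|}{Z_n(a)}\leq\Big(1+\frac{u^2}{a^2}\Big)^{-n/6}\qquad(u\in\R).
\end{equation}
In particular, under $\Pro_a$ the density of $T$ is at most $Ca/\sqrt n$. Moreover, there are real numbers $\delta_0=O(n^{-1/2})$ and $\gamma\asymp n^{-1/2}$ such that, for $|v|\leq\sqrt n$,
\begin{equation}\label{eq:chi}
\chi(v)=e^{-v^2/2}\Big(1+i\delta_0v+\frac\gamma6(iv)^3\Big)+O\Big(\frac{v^2}n\,e^{-v^2/20}\Big).
\end{equation}
All constants here are absolute.
\end{lemma}

\begin{proof}
By \eqref{eq:H}, $-(\log Z_n)'$ is the Laplace transform of $k(x):=nh(x)-h(x/n)$, and $n/3\leq k\leq n$. Therefore
\[
\log\E_ae^{iuT}=\int_0^\infty(e^{iux}-1)\,e^{-ax}k(x)\,\frac{\mathrm dx}x.
\]
Taking real parts and using $\int_0^\infty(1-\cos ux)e^{-ax}x^{-1}\dint x=\frac12\log(1+u^2/a^2)$ gives \eqref{eq:decay}. The density bound follows by Fourier inversion.

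The cumulants $c_j=\int_0^\infty x^{j-1}e^{-ax}k(x)\dint x$ of $T$ satisfy
\[
c_1=t_a+O(a^{-1}),\qquad c_2=s_a^2+O(a^{-2}),\qquad c_3\asymp na^{-3},\qquad c_4\leq6na^{-4}.
\]
Put $\delta_0=(c_1-t_a)/s_a$ and $\gamma=c_3/s_a^3$. Expanding $e^{iux}$ to third order and using \eqref{eq:ts}, we find
\[
D:=\log\chi(v)+\frac{v^2}2=i\delta_0v+\frac\gamma6(iv)^3+O\Big(\frac{v^2+v^4}n\Big).
\]
For $|v|\leq\sqrt n$ we have $|D|\leq C(|v|+|v|^3)/\sqrt n$ and $|\chi(v)|\leq(1+v^2/n)^{-n/6}\leq e^{-v^2/12}$. Now \eqref{eq:chi} follows from $|e^D-1-D|\leq|D|^2\max\{1,|e^D|\}$.
\end{proof}

\subsection{The surface weight}
In this subsection $\kappa\neq0$. For $\Re z>0$ and $g,\lambda>0$ let
\[
f_z(g):=\frac{e^{-z(g-1-\log g)}}{g\,Z(z)},\qquad L_z(\lambda):=\int_0^\infty\big(1-e^{-\lambda g^{-2\kappa}}\big)f_z(g)\dint g.
\]
The function $f_z$ has integral $1$, and $f_a$ is the density of $g_1$. Integrating against $\prod_if_z(g_i)$ extends $A_N$ holomorphically to $\Re z>\kappa_+$. The identity $\sqrt s=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\lambda s})\lambda^{-3/2}\dint\lambda$ and Fubini's theorem give
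\begin{equation}\label{eq:Aint}
A_N(z)=\frac1{2\sqrt\pi}\int_0^\infty\Big(1-\big(1-L_z(\lambda)\big)^N\Big)\,\frac{\mathrm d\lambda}{\lambda^{3/2}}.
\end{equation}
By Stirling's formula, $A_1(w)=1+O(1/|w|)$ as $w\to\infty$ in the right half-plane. We shall also use that, for $\Re w>2\kappa_+$,
\begin{equation}\label{eq:A1}
|(\log A_1)'(w)|=\bigg|\frac\kappa w-\sum_{j\geq0}\frac\kappa{(w+j)(w+j-\kappa)}\bigg|\leq\frac C{\Re w}.
\end{equation}
Indeed, $|w-\kappa|\geq|\kappa|$ bounds the term $j=0$, and $|w+j-\kappa|\geq(\Re w+j)/2$ bounds the others.

Write $\xi:=g_1^{-2\kappa}$. If $\kappa>0$, put $\alpha:=a/(2\kappa)$. Then, for $x,\lambda>0$,
\begin{equation}\label{eq:tail}
q(a)\,x^{-\alpha}e^{-ax^{-1/(2\kappa)}}\leq\Pro[\xi>x]\leq q(a)\,x^{-\alpha},\qquad L_a(\lambda)=\lambda\int_0^\infty e^{-\lambda x}\,\Pro[\xi>x]\dint x.
\end{equation}

\begin{lemma}\label{lem:asymp}
The relations \eqref{eq:Basymp} hold. The third is locally uniform in $a\in(\kappa,2\kappa)$. If $\kappa<0$, the first holds whenever $n\to\infty$ and $na\to\infty$. If $\kappa>0$ and $s\in\R$ is fixed, then
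\begin{equation}\label{eq:Acrit}
A_n\Big(2\kappa\Big(1+\frac s{\log n}\Big)\Big)\sim\Big(q(2\kappa)\,\frac{1-e^{-s}}s\,n\log n\Big)^{1/2},
\end{equation}
where $(1-e^{-s})/s$ is read as $1$ at $s=0$.
\end{lemma}

\begin{proof}
Since $A_1(na)\to1$, it suffices to consider $A_n$. If $a>2\kappa$, then $\E\xi=a^{2\kappa}\Gamma(a-2\kappa)/\Gamma(a)$ is finite and $S:=\sum_{i\leq n}g_i^{-2\kappa}/(n\E\xi)\to1$ in $L^1$. Hence $\E\sqrt S\to1$. If $\kappa<0$, the same conclusion holds for varying $a$ with $na\to\infty$, because
\[
\operatorname{Var}S\leq\frac{\Gamma(a)\Gamma(a-4\kappa)}{n\,\Gamma(a-2\kappa)^2}\leq\frac Cn\Big(1+\frac1a\Big).
\]

Let $\kappa<a<2\kappa$, so that $1/2<\alpha<1$. By \eqref{eq:tail}, the quotient $L_a(\lambda)/(q(a)\Gamma(1-\alpha)\lambda^\alpha)$ is at most $1$ and tends to $1$ as $\lambda\downarrow0$, locally uniformly in $a$. Substitute $\lambda=\tau\,(nq(a)\Gamma(1-\alpha))^{-1/\alpha}$ in \eqref{eq:Aint}. The integrand is then dominated by $\min\{1,\tau^\alpha\}\tau^{-3/2}$, and the claim follows from
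\[
\int_0^\infty(1-e^{-\tau^\alpha})\,\tau^{-3/2}\dint\tau=2\,\Gamma\Big(1-\frac1{2\alpha}\Big).
\]

Finally, let $\alpha=1+s/\log n$ and $\lambda=\tau/(n\log n)$. Split the integral in \eqref{eq:tail} at $x=n$. The part over $(0,n)$ is $O(\log n)$ uniformly in $\tau$, and for fixed $\tau$ it is equivalent to
\[
q(2\kappa)\int_1^nx^{-\alpha}\dint x=q(2\kappa)\,\frac{1-e^{-s}}s\,\log n.
\]
Once $\alpha\geq3/4$, the part over $(n,\infty)$ is at most $C\int_1^\infty e^{-\tau x/\log n}x^{-3/4}\dint x\leq C(\tau^{-1}\log n)^{1/4}$. Hence $nL_a(\lambda)\to\tau q(2\kappa)(1-e^{-s})/s$ and $nL_a(\lambda)\leq C(\tau+\tau^{3/4})$. Dominated convergence in \eqref{eq:Aint} gives \eqref{eq:Acrit}, and $s=0$ is the second line of \eqref{eq:Basymp}.
\end{proof}

\begin{rmk}
Let $p<1/2$ and $\kappa=b-1$, so that $\kappa<b<2\kappa$. The proof shows that under $\mu_p$ the density $W/B_n(b)$ converges in law to a multiple of the square root of a non-degenerate positive stable variable. So the total variation distance between $\mu_p$ and $\sigma_p$ does not tend to $0$, and the transfer argument of \cite{KPV} cannot give the central limit theorem in this range.
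\end{rmk}

We now estimate $A_N$ off the real axis. If $\kappa>0$, put $a_0:=b$ for $p>1/2$ and $a_0:=3\kappa$ for $p\leq1/2$. In both cases $a_0>2\kappa$. For $a>\kappa_+$ define
\[
\eta=\eta_n(a):=\begin{cases}\min\{1/\log n,\ a-\kappa\}&:\ \kappa>0\text{ and }a<a_0,\\ 1&:\ \text{otherwise.}\end{cases}
\]
We also set $\eta=1$ if $\kappa=0$. In that case \eqref{eq:A1} and the next lemma are trivial.

\begin{lemma}\label{lem:disc}
There are constants $c_0\in(0,1/4]$ and $C$ such that $|A_N(z)|\leq CA_N(a)$ whenever $a>\kappa_+$, $n/2\leq N\leq n$ and $|z-a|\leq c_0\eta a$.
\end{lemma}

\begin{proof}
For small $c_0$ the disc lies in $\{\Re z>\kappa_+\}$. Fix $\rho\in(0,1/2]$, subject to $(1-\rho)a_0>2\kappa$ if $\kappa>0$. Put
\[
a':=(1-\rho)a,\qquad r:=\frac{|z-a|}{\rho a}\leq\frac{c_0\eta}\rho,\qquad F(g):=\exp\big(\rho a(g-1-\log g)+2\rho\big).
\]
We may assume $r\leq1$. Since $|H|\leq2/a$ within distance $a/2$ of $a$,
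\begin{equation}\label{eq:fz}
|f_z/f_a-1|\leq F^r-1\qquad\text{and}\qquad Ff_a\leq e^2f_{a'}.
\end{equation}
Let $\omega:=1-e^{-\lambda\xi}$ and $K(\lambda):=\E[\omega F(g_1)]/\E\omega$, and note that $\E\omega=L_a(\lambda)$. By \eqref{eq:fz} and Jensen's inequality for the law weighted by $\omega$,
\begin{equation}\label{eq:Lz}
|L_z-L_a|\leq L_a\,(K^r-1),\qquad K\leq e^2/L_a.
\end{equation}
At every $\lambda$ with $K^r\leq2$ we have $|1-L_z|\leq(1-L_a)+L_a=1$ and $|L_z|\leq2L_a$. At such $\lambda$,
\begin{equation}\label{eq:good}
\big|1-(1-L_z)^N\big|\leq2\min\{1,NL_a\}\leq4\big(1-(1-L_a)^N\big).
\end{equation}

\emph{Case 1: $\kappa<0$, or $\kappa>0$ and $a\geq a_0$.} As a function of $\xi$, the variable $F(g_1)$ decreases on $(0,1]$ and increases on $[1,\infty)$. Let $F_1$ and $F_2$ be its values at $\min\{\xi,1\}$ and at $\max\{\xi,1\}$. Then $F_1$ decreases in $\xi$, $F_2$ increases, and $F_1,F_2\leq F\leq F_1+F_2$. Also $\omega$ increases in $\xi$, while $\omega/\xi$ decreases. An increasing and a decreasing function of one variable are negatively correlated. We apply this to $\omega,F_1$ under the law of $\xi$, and to $\omega/\xi,F_2$ under that law weighted by $\xi$. With \eqref{eq:fz} we obtain
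\[
K(\lambda)\leq\E F_1+\frac{\E[\xi F_2]}{\E\xi}\leq e^2+e^2(1-\rho)^{2\kappa}\,\frac{\Gamma(a'-2\kappa)\,\Gamma(a)}{\Gamma(a')\,\Gamma(a-2\kappa)}.
\]
The right-hand side is continuous in $a$ in the range considered. It has a finite limit as $a\to\infty$, and also as $a\downarrow0$ when $\kappa<0$. So $K\leq C$. For small $c_0$, \eqref{eq:good} therefore holds for all $\lambda$, and \eqref{eq:Aint} gives $|A_N(z)|\leq4A_N(a)$.

\emph{Case 2: $0<\kappa<a<a_0$.} Here $\alpha>1/2$ is bounded. Put $\alpha':=\min\{\alpha,3/4\}$, so that $\alpha'-\frac12\asymp\alpha-\frac12\asymp a-\kappa$. By \eqref{eq:tail},
\begin{equation}\label{eq:Lbounds}
c\lambda^\alpha\leq L_a(\lambda)\leq C\lambda^{\alpha'}\qquad(0<\lambda\leq1).
\end{equation}
For $\lambda\geq n^{-4}$, the monotonicity of $L_a$ and \eqref{eq:Lz} give $K\leq n^C$. Take $c_0$ so small that $K^r\leq2$ for these $\lambda$ and that $r\leq\min\{1/\log n,\ \frac12(\alpha'-\frac12)\}$. By \eqref{eq:good}, the range $\lambda\geq n^{-4}$ contributes at most $4A_N(a)$ to \eqref{eq:Aint}.

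For $\lambda<n^{-4}$, \eqref{eq:Lz} and \eqref{eq:Lbounds} give $|L_z|\leq e^2L_a^{1-r}\leq C\lambda^{\alpha'-r}\leq Cn^{-2}$. This range contributes at most
\[
Cn\int_0^{n^{-4}}\lambda^{\alpha'-r-3/2}\dint\lambda\leq C\,\frac{n^{3-4\alpha'}}{\alpha-\frac12}.
\]
On the other hand, the lower bound in \eqref{eq:Lbounds} yields
\[
A_N(a)\geq cn\int_0^{n^{-1/\alpha}}\lambda^{\alpha-3/2}\dint\lambda=c\,\frac{n^{1/(2\alpha)}}{\alpha-\frac12}.
\]
It remains to check that $3-4\alpha'\leq1/(2\alpha)$. This is clear for $\alpha\geq3/4$. For $\alpha<3/4$ it is equivalent to $(2\alpha-1)(4\alpha-1)\geq0$.
\end{proof}

\section{Arithmetic-geometric mean CLT with exact rate}

We first prove an Edgeworth expansion under $\Q_a$ that is uniform in $a$. Theorem \ref{thm:clt} needs only $a=b$. The general case is used in the next section.

\begin{proposition}\label{prop:local}
Let $a>\kappa_+$, suppose that $\eps:=1/(\eta\sqrt n)\leq1$, and let $m$ be an integer with $12\leq m\leq n/2$. There is a probability density $f$ on $\R$ such that, uniformly over Borel sets $E$,
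\begin{equation}\label{eq:compare}
\Q_a[Y\in E]=\big(1+O(m/n)\big)\int_Ef(x)\dint x,
\end{equation}
and such that, for all $x\in\R$,
\begin{equation}\label{eq:edge}
|f(x)-\Psi'(x)|+\Big|\int_{-\infty}^xf-\Psi(x)\Big|\leq C\Big(\eps^2+\sqrt{n/m}\;e^{-cm\eta^2}\Big).
\end{equation}
Here $\Psi(x):=\Phi(x)-\varphi(x)\big(\delta+\frac\gamma6(x^2-1)\big)$, where $\gamma\asymp n^{-1/2}$ and
\begin{equation}\label{eq:delta}
\delta=-\frac{(\log A_{n-m})'(a)}{s_a}+O(n^{-1/2})=O(\eps).
\end{equation}
\end{proposition}

\begin{proof}
Let $N=n-m$, $\widetilde W:=(\sum_{i\leq N}(ny_i)^{-2\kappa})^{1/2}$ and $\widetilde\Q:=\widetilde W\,\Pro_a/\E_a\widetilde W$. We have $\widetilde W^2/W\leq\widetilde W\leq W$. Since $\Pro_a$, $W$ and $Y$ are invariant under permutations of the coordinates,
\[
\frac Nn\,\E_a[W;\,Y\in E]=\E_a\big[\widetilde W^2/W;\,Y\in E\big]\leq\E_a[\widetilde W;\,Y\in E]\leq\E_a[W;\,Y\in E].
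\]
Using this for $E$ and for $\R$, we get \eqref{eq:compare}, where $f$ is the density of $Y$ under $\widetilde\Q$.

Let $\widetilde\chi$ be the characteristic function of $f$. By \eqref{eq:EW} and analytic continuation,
\[
\int\widetilde We^{-zT}\dint\nu=Z_n(z)\,\frac{A_N(z)}{A_1(nz)}\qquad(\Re z>\kappa_+).
\]
Hence
\[
\widetilde\chi(v)=\chi(v)\,\beta(a-iv/s_a),\qquad\beta(z):=\frac{A_N(z)\,A_1(na)}{A_N(a)\,A_1(nz)}.
\]
By Lemma \ref{lem:disc} and \eqref{eq:A1}, $|\beta|\leq C$ on the disc $|z-a|\leq c_0\eta a$. Put $v_0:=c_0/(4\eps)\leq\sqrt n$. By \eqref{eq:ts}, $\eta as_a\geq1/(\sqrt2\,\eps)$. Cauchy's estimates therefore give $\beta'(a)/s_a=O(\eps)$ and
\[
\beta(a-iv/s_a)=1-iv\,\beta'(a)/s_a+O(\eps^2v^2)\qquad(|v|\leq v_0).
\]
Take $\delta_0,\gamma$ from Lemma \ref{lem:cf} and set $\delta:=\delta_0-\beta'(a)/s_a$. Then \eqref{eq:delta} follows from \eqref{eq:A1} and $n^{-1/2}\leq\eps$. The Fourier transform of $\Psi'$ is $\chi_0(v):=e^{-v^2/2}(1+i\delta v+\frac\gamma6(iv)^3)$. Multiplying the last display by \eqref{eq:chi}, we obtain
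\[
|\widetilde\chi(v)-\chi_0(v)|\leq C\eps^2v^2e^{-v^2/20}\qquad(|v|\leq v_0).
\]

For $|v|>v_0$ we use \eqref{eq:block}. The weight $\widetilde W$ depends only on $y_1,\dots,y_N$. So under $\widetilde\Q$ the vector $\hat y$ is still Dirichlet with parameter $a$ and independent of these coordinates. By \eqref{eq:decay} in dimension $m$ and by \eqref{eq:ts}, $|\widetilde\chi(v)|\leq(1+v^2/n)^{-m/6}$. Since $v_0^2/n=c_0^2\eta^2/16$,
\[
\int_{|v|>v_0}|\widetilde\chi(v)|\dint v\leq\Big(1+\frac{v_0^2}n\Big)^{-m/12}\int_\R\Big(1+\frac{v^2}n\Big)^{-m/12}\dint v\leq C\sqrt{n/m}\;e^{-cm\eta^2}.
\]
The integral of $|\chi_0|$ over the same range is $O(\eps^2)$, and $v_0\geq c_0/4$. Altogether,
\[
\int_\R|\widetilde\chi(v)-\chi_0(v)|\,\big(1+|v|^{-1}\big)\dint v
\]
is bounded by the right-hand side of \eqref{eq:edge}. Fourier inversion, for densities and for distribution functions, completes the proof.
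\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Take $a=b$. We have $H(b)=pm_p$ and $H'(b)=\psi'(1/p)-p$. By Lemma \ref{lem:repr}, the variable in the definition of $\Delta_n$ is therefore distributed as $-Y$ under $\Q_b$. We have $\eta=1$ in case (i) and $\eta=1/\log n$ in case (ii). In both cases, Proposition \ref{prop:local} with $m=\lceil n^{1/4}\rceil$ gives
\begin{equation}\label{eq:Delta}
\Delta_n=\sup_{x\in\R}\varphi(x)\,\Big|\delta+\frac\gamma6(x^2-1)\Big|+O(n^{-3/4}).
\end{equation}
In case (i), $\delta$ and $\gamma$ are $O(n^{-1/2})$. Comparing $x=0$ with $x=1$ shows that the supremum is at least $c\gamma$. This proves (i).

In case (ii), let $N=n-m$ and
\[
u_N(s):=\frac{A_N\big(b(1+s/\log N)\big)}{A_N(b)}.
\]
By Lemma \ref{lem:disc}, applied with $N$ in place of $n$, these functions are holomorphic and uniformly bounded on $|s|<c_0$. By Lemma \ref{lem:asymp} they converge for real $s$. If $p<1/2$, then $\kappa<b<2\kappa$ and the limit is $e^{-\kappa s/b}=e^{-(1-p)s}$. If $p=1/2$, then $b=2\kappa$ and the limit is $((1-e^{-s})/s)^{1/2}$. By Vitali's theorem, $u_N'(0)$ tends to $-(1-p)$ and to $-1/4$, respectively. Hence
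\[
(\log A_N)'(b)=p\,u_N'(0)\log N\sim-d_p\log n.
\]
By \eqref{eq:delta}, $\delta\sim d_p\,s_b^{-1}\log n$, and \eqref{eq:Delta} gives $\Delta_n\sim\delta/\sqrt{2\pi}$.
\end{proof}

\section{Arithmetic-geometric mean tail asymptotics and LDP}\label{sec:ldp}

In this section $a$ is tied to $\theta$ by \eqref{eq:a}, and $t:=t_a=-np\log\theta$. By Lemma \ref{lem:repr}, $\Pi_n(\theta)$ equals $\Q_b[T\geq t]$ if $a\leq b$, and $\Q_b[T\leq t]$ if $a>b$. We prove \eqref{eq:main} by passing from $\Q_b$ to $\Q_a$. For $a\leq\kappa$ the measure $\Q_a$ does not exist, and \eqref{eq:cond} is obtained from a residue instead.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: proof of \eqref{eq:main}.} In part (i), $\eps=n^{-1/2}$. In part (ii) with $x_n\leq-n^{1/8}$ we have $a>\kappa$, and $|x_n|\leq\sqrt{nH'(\kappa)}\,(a-\kappa)$ since $H$ is concave. Hence $\eps\leq n^{-1/2}\log n+C/|x_n|$. In both cases $\eps\leq1/4$ for large $n$, and it suffices to prove \eqref{eq:main} with the relative error $O(\eps)$.

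Apply Proposition \ref{prop:local} with $m=\lceil\eps n\rceil$. Then $\sqrt n\leq m\leq n/2$ and $m\eta^2\geq1/\eps$. The right-hand side of \eqref{eq:edge} is at most $C(\eps^2+\eps^{-1/2}e^{-c/\eps})=O(\eps)$. So $f$ and its distribution function differ from $\varphi$ and $\Phi$ by $O(\eps)$. For $w\geq0$ it follows that
\[
\int_0^\infty e^{-wx}\big(f(\pm x)-\varphi(x)\big)\dint x=O\Big(\frac\eps{1+w}\Big).
\]
Here we use the bound for densities if $w\geq1$, and integration by parts if $w<1$. With \eqref{eq:M} and \eqref{eq:compare} we get
\begin{equation}\label{eq:laplace}
\int_{\{\pm Y\geq0\}}e^{-w|Y|}\dint\Q_a=M(w)\big(1+O(\eps)\big)\qquad(w\geq0).
\end{equation}
By the definitions of $Z_n$, $t_a$ and $\cJ_p$,
\[
\frac{\mathrm d\Q_b}{\mathrm d\Q_a}=\frac{B_n(a)Z_n(a)}{B_n(b)Z_n(b)}\,e^{-(b-a)T}=\frac{B_n(a)}{B_n(b)}\,\frac{Z(nb)}{Z(na)}\,e^{-n\cJ_p(\theta)}\,e^{-(b-a)s_aY}.
\]
On the event defining $\Pi_n(\theta)$, the last factor is $e^{-w|Y|}$ with $w=|a-b|s_a$. Thus \eqref{eq:laplace} gives \eqref{eq:main}.

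\smallskip
From now on, $\kappa=b-1>0$ and $x_n=(t-t_\kappa)/s_\kappa>-n^{1/8}$. Then $\bar a:=\max\{a,\kappa\}=\kappa+O(n^{-3/8})$, so $\bar a<\kappa+\frac12$ for large $n$. Put
\[
U_i:=(ny_i)^{-\kappa},\qquad V:=\sum_{i=1}^nU_i,\qquad\cE(G):=\int_{\{T\geq t\}}G\,e^{-bT}\dint\nu,\qquad\Lambda:=\frac{Z_n(\bar a)}{Z_n(\kappa)}\,e^{(\bar a-\kappa)t}.
\]
Then $\Pi_n(\theta)=\cE(W)/(Z_n(b)B_n(b))$ and $Z_n(\bar a)e^{(\bar a-b)t}=\Lambda\,Z_n(\kappa)e^{-t}$.

\smallskip
\emph{Step 2: replacing $W$ by $V$.} Since $\max_iU_i\leq W\leq V$,
\[
0\leq V-W\leq\sum_i(U_i\wedge n)+\sum_{i\ne j}(U_i\wedge U_j)\,\mathbf 1_{\{U_i\wedge U_j>n\}}=:D.
\]
For $k=1,2$, the density of $(y_1,\dots,y_k)$ under $\Pro_{\bar a}$ is
\[
\frac{\Gamma(n\bar a)}{\Gamma(\bar a)^k\,\Gamma((n-k)\bar a)}\Big(1-\sum_{i\leq k}y_i\Big)^{(n-k)\bar a-1}\prod_{i\leq k}y_i^{\bar a-1}\leq Cn^{k\bar a}\prod_{i\leq k}y_i^{\bar a-1}.
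\]
As $\bar a\geq\kappa$, this gives $\Pro_{\bar a}[U_1>s]\leq C/s$ and $\Pro_{\bar a}[U_1\wedge U_2>s]\leq C/s^2$ for $s\geq1$. Therefore $\E_{\bar a}D\leq Cn\log n$.

Each summand of $D$ depends on at most two coordinates. Conditionally on two coordinates, $T$ has a density bounded by $C/\sqrt n$, by \eqref{eq:block} and Lemma \ref{lem:cf} in dimension $n-2$. Since $b-\bar a\geq1/2$, we conclude that
\begin{equation}\label{eq:VW}
0\leq\cE(V)-\cE(W)\leq\Lambda\,Z_n(\kappa)e^{-t}\,\E_{\bar a}\big[De^{-(b-\bar a)(T-t)};\,T\geq t\big]\leq C\Lambda\,Z_n(\kappa)e^{-t}\sqrt n\,\log n.
\end{equation}

\smallskip
\emph{Step 3: computing $\cE(V)$.} By \eqref{eq:EW} with $N=1$, we have $\int Ve^{-zT}\dint\nu=nZ_n(z)A_1(z)/A_1(nz)$ for $\Re z>\kappa$. Laplace inversion along the line $\Re z=\kappa+\frac12$ gives
\[
\cE(V)=\frac n{2\pi i}\int Z_n(z)\,e^{(z-b)t}\,\frac{A_1(z)}{A_1(nz)\,(b-z)}\dint z.
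\]
Let $d:=\frac12\min\{\kappa,1\}$. In the strip $\kappa-d\leq\Re z\leq\kappa+\frac12$, the function $1/A_1(nz)$ is holomorphic and equals $1+O(1/n)$ uniformly. In the same strip $A_1$ tends to $1$ at infinity, and its only pole is a simple one at $\kappa$, with residue $\kappa^\kappa/\Gamma(\kappa)$. As $b-\kappa=1$, we can write
\[
\frac{A_1(z)}{A_1(nz)\,(b-z)}=\frac{r_n}{z-\kappa}+e_n(z),\qquad r_n=\frac{\kappa^\kappa}{\Gamma(\kappa)}\big(1+O(1/n)\big),
\]
with $e_n$ holomorphic in the strip. We have $|e_n|\leq C$ there: this is clear for $|z-\kappa|\geq d$, and follows for $|z-\kappa|<d$ from the maximum principle.

For the polar term, Laplace inversion gives
\[
\frac1{2\pi i}\int Z_n(z)\,\frac{e^{(z-\kappa)t}}{z-\kappa}\dint z=\int_{\{T\leq t\}}e^{-\kappa T}\dint\nu=Z_n(\kappa)\,\Pro_\kappa[T\leq t].
\]
In the term containing $e_n$ we move the line of integration to $\Re z=\bar a$. The bound \eqref{eq:decay} justifies this, makes all these integrals absolutely convergent, and gives $\int_\R|Z_n(\bar a+iu)|\dint u\leq CZ_n(\bar a)/\sqrt n$. Together with \eqref{eq:VW}, we arrive at
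\begin{equation}\label{eq:almost}
\Pi_n(\theta)=\frac{n\,Z_n(\kappa)\,\theta^{np}}{B_n(b)\,Z_n(b)}\,\Big(r_n\,\Pro_\kappa[T\leq t]+O\Big(\frac{\Lambda\log n}{\sqrt n}\Big)\Big).
\end{equation}

\smallskip
\emph{Step 4: the Gaussian factor.} Here we use Step 1 for the constant weight, that is, for the unweighted Dirichlet distributions, where $\eps=n^{-1/2}$.

If $x_n\geq0$, then $a\leq\kappa$ and $\Lambda=1$. Also $\Pro_\kappa[T\leq t]=\Phi(x_n)+O(n^{-1/2})$ and $\Phi(x_n)\geq1/2$.

If $-n^{1/8}<x_n<0$, then $\bar a=a$ and $a-\kappa\asymp|x_n|/\sqrt n$. Changing the measure from $\Pro_\kappa$ to $\Pro_a$ and using \eqref{eq:laplace}, we get
\[
\Pro_\kappa[T\leq t]=\Lambda\,M\big((a-\kappa)s_a\big)\big(1+O(n^{-1/2})\big).
\]
Taylor's formula gives $(a-\kappa)s_a=|x_n|+O(x_n^2/\sqrt n)$ and
\[
\log\Lambda=n\Big(\log\frac{Z(a)}{Z(\kappa)}-(a-\kappa)H(a)\Big)+\log\frac{Z(n\kappa)}{Z(na)}=-\frac{x_n^2}2+O\Big(\frac{(1+|x_n|)^3}{\sqrt n}\Big).
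\]
Here we used that the last logarithm is $O(a-\kappa)$, since $|H(x)|\leq1/x$. Recall \eqref{eq:M} and note that $e^{-x_n^2/2}M(|x_n|)=\Phi(x_n)$.

For either sign of $x_n$ we have thus shown
\[
\Pro_\kappa[T\leq t]=\Phi(x_n)\Big(1+O\Big(\frac{(1+x_n^-)^3}{\sqrt n}\Big)\Big),\qquad\Lambda\leq C(1+x_n^-)\,\Phi(x_n).
\]
Finally, $Z(b)/Z(\kappa)=e\,(\kappa/b)^b=e\,(1-p)^{1/p}$, and Stirling's formula gives $Z(nb)/Z(n\kappa)=\sqrt{1-p}\,(1+O(1/n))$. Hence
\[
\frac{Z_n(\kappa)}{Z_n(b)}=\sqrt{1-p}\;\big(e\,(1-p)^{1/p}\big)^{-n}\big(1+O(1/n)\big).
\]
Inserting the last two displays in \eqref{eq:almost} proves \eqref{eq:cond}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ldp}]
Fix $\theta\in(0,1)$. For large $n$, \eqref{eq:main} applies if $\theta>\theta_*$, and \eqref{eq:cond} applies if $\theta\leq\theta_*$. By \eqref{eq:Basymp} and \eqref{eq:M}, the prefactors lie between two powers of $n$. Therefore
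\begin{equation}\label{eq:log}
\lim_{n\to\infty}\frac1n\log\Pi_n(\theta)=-\cI_p(\theta).
\end{equation}
Consider $\cJ_p$ as a function of $\tau:=-p\log\theta=-H(a)$. Its derivative is $b-a$, so it is strictly convex in $\tau$. At $\theta_*$ its slope is $b-\kappa=1$, and its value is
\[
-p\log\theta_*+\log\frac{Z(b)}{Z(\kappa)}=\cI_p(\theta_*).
\]
So on $(0,\theta_*]$ the function $\cI_p$ is the tangent line to $\cJ_p$ in the variable $\tau$. This proves $\cI_p<\cJ_p$ on $(0,\theta_*)$. It also shows that $\cI_p$ is continuous on $(0,1)$, decreases strictly to $0$ on $(0,e^{m_p}]$, and increases strictly on $[e^{m_p},1)$. Clearly $\cI_p(0+)=\infty$. Also $\cI_p(1-)=\infty$, because $(a-b)H(a)$ stays bounded and $Z(a)\to0$ as $a\to\infty$. Thus $\cI_p$ has compact level sets.

A closed set that avoids $e^{m_p}$ is covered by two tails beginning at its points nearest to $e^{m_p}$, so \eqref{eq:log} gives the upper bound of the LDP. The probability of a nondegenerate compact subinterval of $(0,1)\setminus\{e^{m_p}\}$ is a difference of two tails with distinct exponential rates. By \eqref{eq:log} it decays at the smaller of these rates. Together with the continuity of $\cI_p$, this gives the lower bound for open sets.
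\end{proof}

\end{document}
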